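\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\tr{{\rm tr}}
\def\diag{{\rm diag}}
\def\cB{\mathcal B}
\def\cG{\mathcal G}
\def\cT{\mathcal T}
\def\bM{\mathbf M}
\def\bG{\mathbf G}
\def\bg{\mathbf g}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Matrix completion by singular value shrinkage:\\ reaching the number of degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $m_1\times m_2$ matrix of rank $r$ has $r(m_1+m_2-r)$ degrees of freedom. We show that $1+\epsilon$ times this number of uniformly sampled entries suffices to complete it in polynomial time. The results are asymptotic: $m_1$, $m_2$ and $r$ grow proportionally, with arbitrary fixed ratios. They hold for every matrix with strongly incoherent singular vectors and operator norm $O(\sqrt{m_1})$. Let $\alpha$ be the number of degrees of freedom per entry, $p>\alpha$ the sampling probability and $\sigma^2$ the noise variance. An iterative singular value shrinkage algorithm has mean squared error at most $\sigma^2\alpha(1-\alpha)/(p-\alpha)$, up to an arbitrarily small term. For Gaussian noise this is the exact minimax risk in the limit of strong signals, and this limit is infinite when $p\le\alpha$. Without noise, and if the condition number is bounded, a refinement of the algorithm converges geometrically to the unknown matrix.
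\end{abstract}

\section{Introduction}\label{introduction}
How many entries of a low rank matrix must be seen in order to fill in the others? The $m_1\times m_2$ matrices of rank $r$ form a manifold of dimension $r(m_1+m_2-r)$. With fewer entries than this, almost every such matrix has infinitely many completions of rank $r$. The guarantees for efficient methods have approached this count in order of magnitude, beginning with nuclear norm minimization \cite{CR,CT} and with spectral initialization followed by local descent \cite{KMO}. Recent papers reach the optimal order under the standard incoherence condition, or come close to it \cite{Hariri,Yan,CLY}.

Among the simplest methods are those which alternate between imputing the missing entries and shrinking the singular values \cite{CCS,MHT}. Klopp \cite{Klopp} proved that an algorithm of this kind attains the minimax rate for noisy observations, without the logarithmic factor of \cite{KLT}. She also observed that the number of observations it needs is within a constant factor of the number of degrees of freedom.

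Experiments suggest that this factor can be one. Iterative hard thresholding \cite{TW} and message passing with a well chosen shrinker \cite{RG} succeed very near the dimension count, and the non-rigorous analysis of \cite{Kabashima} points the same way. The factor matters. Even with Gaussian measurements, nuclear norm minimization needs about three times the number of degrees of freedom for square matrices of small relative rank \cite{DGM,ALMT}. Our aim is to prove that, when the rank is proportional to the dimensions, iterative shrinkage does reach the dimension count, and to find the exact risk all the way down to it.

\subsection{Contributions and Related Work}
Let $m_1,m_2,r$ grow proportionally, let $\alpha$ be the limit of $r(m_1+m_2-r)/(m_1m_2)$, and let each entry of $M_0$ be observed with probability $p$. We assume that $M_0$ is strongly incoherent and that $\|M_0\|=O(\sqrt{m_1})$; see Section \ref{model}. The matrix $M_0$ need not be random.

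In Section \ref{upper} we show that, for every $p>\alpha$ and $\epsilon>0$, a bounded number of shrinkage steps gives an estimator with
\begin{equation}\label{intro_bound}
\limsup\ \bE\,\frac{\|\hat M-M_0\|_2^2}{m_1m_2}\le \sigma^2\,\frac{\alpha(1-\alpha)}{p-\alpha}+\epsilon .
\end{equation}
No lower bound on the singular values is needed. In Section \ref{exact} we show that if $\sigma=0$ and the condition number is bounded, then $M_0$ can be recovered exactly for every $p>\alpha$. So in this regime the threshold for efficient recovery is the dimension count itself. In Section \ref{lower} we show that the constant in \eqref{intro_bound} cannot be improved by any estimator, uniformly in the signal strength.

To our knowledge, no polynomial time method had been proved to complete matrices of growing rank from $1+\epsilon$ random entries per degree of freedom. The results quoted above contain unspecified constants, and those on exact recovery also contain logarithmic factors, which make them void when $r$ is proportional to the dimensions. The exact constant of the risk is obtained in \cite{CFMY} for sample sizes much larger than the number of degrees of freedom. It agrees with the limit $\sigma^2\alpha/p$ of \eqref{intro_bound} for $\alpha\ll p$.

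The form of the algorithm is not new. Divergence-free denoisers come from orthogonal approximate message passing \cite{MP} and were applied to low rank recovery in \cite{TARM}. Message passing with optimal shrinkage is studied, for dense random measurements, in \cite{RG,XMZK}. Our work consists of three steps.
\begin{itemize}
\item We prove that, under entrywise sampling and with the same data used at every step, the error of each imputed matrix behaves like Gaussian noise (Proposition \ref{se}). The graph reduction in this proof adapts the arguments of \cite{WZF,DLS}, and the self-avoiding expansion is in the spirit of \cite{BLM}.
\item We prove that the best shrinkage never costs more than the number of degrees of freedom, whatever the spectrum of $M_0$ (Lemma \ref{shrink}). This uses the integral formula for free Fisher information \cite{Voiculescu,BG}.
\item We prove that the sampling operator is bounded below on the tangent space at $M_0$ as soon as $p>\alpha$ (Lemma \ref{inj}). Limit laws for such products of projections are known \cite{Kunisky}. What we need is the absence of any small eigenvalue.
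\end{itemize}

\subsection{Organisation of the paper}
Section \ref{preliminaries} describes the model and the notation. Section \ref{algorithm} contains the algorithm, its risk bound and the exact recovery theorem. The lower bound is in Section \ref{lower}. All proofs are in the Appendix.

\section{Preliminaries}\label{preliminaries}
\subsection{Model and sampling scheme}\label{model}
Let $M_0\in\mathbb R^{m_1\times m_2}$ with $m_2\le m_1$, and write $m=m_1$. Let $\eta_{ij}$ be independent Bernoulli variables with parameter $p$, and $\Omega=\{(i,j):\eta_{ij}=1\}$. We observe $\Omega$ and the matrix $Y$ with entries $\eta_{ij}\big((M_0)_{ij}+\xi_{ij}\big)$.

\begin{Assumption}\label{noise}
The entries of $E=(\xi_{ij})$ are independent, independent of $\Omega$, centered and of variance $\sigma^2\ge0$. For each $q$ we have $\bE|\xi_{ij}|^q\le b_q$, where $\sigma$ and $b_q$ do not depend on $m$.
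\end{Assumption}

\begin{Assumption}\label{regime}
The probability $p\in(0,1)$ is fixed and, as $m\to\infty$,
$$m_2/m_1\to\beta\in(0,1],\qquad r/m_2\to\rho\in(0,1).$$
\end{Assumption}

Assumption \ref{noise} covers bounded noise and Gaussian noise. Under Assumption \ref{regime},
$$\alpha=\lim\frac{r(m_1+m_2-r)}{m_1m_2},\qquad 1-\alpha=(1-\rho)(1-\beta\rho).$$

Fix a sequence $\mu=\mu_m$ with $\log m\le\mu\le m^{o(1)}$. Let $s_1\ge s_2\ge\dots$ be the singular values of a matrix, completed by zeros, and let $U_l,V_l$ hold its first $l$ left and right singular vectors. We denote by $\cB(r,a)$ the class of matrices of rank at most $r$ such that $s_1\le a\sqrt m$ and, whenever $s_l>s_{l+1}$,
\begin{equation}\label{incoherence}
\Big\|U_lU_l^T-\frac l{m_1}I\Big\|_\infty\vee\Big\|V_lV_l^T-\frac l{m_2}I\Big\|_\infty\vee\|U_lV_l^T\|_\infty\le\frac{\mu}{\sqrt m}.
\end{equation}
For $l=r$ this is the strong incoherence condition of Cand\`es and Tao \cite{CT}. By concentration of Haar measure, independent uniformly distributed left and right singular vectors satisfy \eqref{incoherence} for all $l$, except with probability $O(e^{-c\log^2m})$. This covers the random orthogonal model of \cite{CR} and products of two Gaussian factors.

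Some condition of this kind is necessary. If $M_0$ has only $r$ non-zero columns, then their unobserved entries cannot be estimated, even without noise.

\subsection{Notation}
\begin{itemize}
\item $\|A\|_2$, $\|A\|$ and $\|A\|_\infty$ are the Frobenius norm, the operator norm and the largest absolute entry. For $m_1\times m_2$ matrices we put $(A,B)=\tr(A^TB)/(m_1m_2)$ and $|A|^2=(A,A)$.
\item $A_\Omega$ is $A$ with the entries outside $\Omega$ set to zero, and $A\circ B$ is the entrywise product.
\item $\nu[A]$ is the uniform probability measure on the $2m_2$ points $\pm s_l(A)/\sqrt m$. We write $\nu(h)=\int h\,d\nu$.
\item For an odd function $g$ and $A=\sum_ls_lu_lv_l^T$, we put $g[A]=\sqrt m\sum_lg(s_l/\sqrt m)u_lv_l^T$. Thus $|g[A]|^2=\nu[A](g^2)$.
\item For a finite symmetric measure $\nu$ with compact support and an odd $g$ of class $C^1$,
$$D_\nu(g)=(1-\beta)\int\frac{g(x)}x\,d\nu(x)+\beta\iint\frac{g(x)-g(y)}{x-y}\,d\nu(x)\,d\nu(y),$$
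where the quotients are extended by continuity. This is the limiting normalized divergence of the map $A\mapsto g[A]$.
\item $G$, $G_1$, $G_2$ are independent matrices with independent $\mathcal N(0,1)$ entries. If $\|M\|=O(\sqrt m)$ and $\nu[M]\to\nu_0$, then $\nu_\tau$ denotes the limit of $\nu[M+\tau G]$. It depends only on $\nu_0$, $\tau$ and $\beta$ (see \cite{DS}). Its moments are polynomials in $\tau^2$, $\beta$ and the moments of $\nu_0$.
\item $C$ and $c$ are positive constants which do not depend on $m$.
\end{itemize}

\section{The Singular Value Shrinkage Algorithm}\label{algorithm}
\subsection{Algorithm}
Let $\cG_k$ be the set of polynomials $\sum_{j=0}^kc_jx^{2j+1}$ with all $|c_j|\le k$.

\medskip\noindent\hrulefill

Algorithm 1

\noindent\hrulefill

Require: $Y$, $\Omega$, $p$, $\alpha$ and integers $k\ge1$, $T\ge0$.
\begin{itemize}
\item[1.] $A^0=0$.
\item[2.] For $t=0,\dots,T$:
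\begin{itemize}
\item[(i)] $X^t=A^t+p^{-1}(Y-A^t)_\Omega$.
\item[(ii)] With $\nu=\nu[X^t]$, choose $g_t\in\cG_k$ minimizing $\nu(g^2)$ subject to $D_\nu(g)=1$.
\item[(iii)] $A^{t+1}=X^t-g_t[X^t]$.
\end{itemize}
\item[3.] Output $\hat M=\alpha X^T+(1-\alpha)A^{T+1}$, where $X^T$ is the last iterate.
\end{itemize}
\noindent\hrulefill\medskip

Each iteration costs one SVD and one convex quadratic program in $k+1$ variables. The program is feasible, since $g(x)=x$ satisfies the constraint. It is a form of generalized cross-validation and uses neither $\sigma$ nor the spectrum of $M_0$.

There are two differences from the algorithms of \cite{MHT,Klopp}. The residual is multiplied by $p^{-1}$, and the shrinker $x-g_t(x)$ has zero divergence. As a result, an entry of $A^{t+1}$ is asymptotically independent of whether that entry was observed. The next proposition gives the consequences.

For $\bg=(g_0,\dots,g_T)\in\cG_k^{T+1}$, consider the iterates obtained by using these prescribed polynomials instead of step (ii). By the \emph{statistics} of the run we mean, for $t\le T$, the moments of $\nu[X^t]$ of order at most $4k+2$ and the numbers
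$$|X^t-M_0|^2,\qquad|A^{t+1}-M_0|^2,\qquad(X^t-M_0,A^{t+1}-M_0).$$

\begin{proposition}\label{se}
Let Assumptions \ref{noise} and \ref{regime} hold, let $M_0\in\cB(r,a)$ and $\nu[M_0]\to\nu_0$.
\begin{itemize}
\item[(a)] Each statistic converges to a continuous deterministic function of $\bg$, and the supremum over $\bg$ of the difference tends to zero in $L^2$.
\item[(b)] If $\sigma=0$ then, with probability tending to one and uniformly in $\bg$, every row and column of $\hat M-M_0$ has squared norm at most $m(|\hat M-M_0|^2+o(1))$.
\item[(c)] Define recursively
\begin{equation}\label{recursion}
e_0=\nu_0(x^2),\qquad\tau_t^2=\frac{(1-p)e_t+\sigma^2}p,\qquad e_{t+1}=\nu_{\tau_t}(g_t^2)-\tau_t^2.
\end{equation}
If $D_{\nu_{\tau_s}}(g_s)=1$ for all $s<t$, then the moments of $\nu[X^t]$ converge to those of $\nu_{\tau_t}$ and $|X^t-M_0|^2\to\tau_t^2$. If this also holds for $s=t$, then $|A^{t+1}-M_0|^2\to e_{t+1}$ and $(X^t-M_0,A^{t+1}-M_0)\to0$.
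\end{itemize}
\end{proposition}
The proof is in Appendix \ref{proof_se}.

\subsection{Upper bound on the estimation error}\label{upper}
To control the recursion \eqref{recursion} we need the value of the program in step (ii). The following bound is proved in Appendix \ref{proof_shrink}.

\begin{lemma}\label{shrink}
Let $\nu_0$ be a symmetric probability measure with compact support and $\nu_0(\{0\})\ge1-\rho$. Then, for every $\tau\ge0$,
$$\inf\big\{\nu_\tau(g^2):\ g\text{ an odd polynomial},\ D_{\nu_\tau}(g)=1\big\}\le\frac{\tau^2}{1-\alpha}.$$
\end{lemma}

Thus, without noise, an ideal iteration multiplies $\tau_t^2$ by at most
$$\theta=\frac{\alpha(1-p)}{p(1-\alpha)},$$
and $\theta<1$ exactly when $p>\alpha$. This leads to our first main result.

\begin{Theorem}\label{thm_risk}
Let Assumptions \ref{noise} and \ref{regime} hold with $p>\alpha$. For all $a,\epsilon>0$ there is $k_0$ such that, for all fixed $k\ge k_0$ and $T\ge0$, the output of Algorithm 1 satisfies
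$$\limsup_{m\to\infty}\ \sup_{M_0\in\cB(r,a)}\bE\,\frac{\|\hat M-M_0\|_2^2}{m_1m_2}\le\sigma^2\,\frac{\alpha(1-\alpha)}{p-\alpha}+a^2\theta^T+\epsilon.$$
The error $|\hat M-M_0|^2$ itself obeys this bound with probability tending to one, uniformly over $\cB(r,a)$.
\end{Theorem}

\begin{remark}
Let $n=pm_1m_2$ be the expected number of observations and $n_0=r(m_1+m_2-r)$. The main term is $\sigma^2(1-\alpha)\,n_0/(n-n_0)$. The bound of \cite{Klopp}, for entries bounded by $a$ and noise bounded by $b$, is $C(a\vee b)^2n_0/n$. It requires no incoherence and is non-asymptotic, but it has the same order as the bound for a single thresholding step. Theorem \ref{thm_risk} shows what is gained by iterating: the contribution of the signal decreases geometrically, for any fixed ratio $n/n_0>1$.
\end{remark}

\subsection{Exact recovery}\label{exact}
Now let $\sigma=0$, let $M_0$ have rank $r$, and let $\cT=\{U_rB^T+B'V_r^T\}$ be the tangent space at $M_0$ to the manifold of matrices of rank $r$. The next lemma is proved in Appendix \ref{proof_inj}.

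\begin{lemma}\label{inj}
Let Assumption \ref{regime} hold with $p>\alpha$. There is $\kappa=\kappa(p,\alpha)\in(0,1)$ such that, uniformly over $M_0\in\cB(r,a)$ of rank $r$, with probability tending to one,
$$\|H_\Omega\|_2\ge\kappa\|H\|_2\qquad\text{for all }H\in\cT.$$
\end{lemma}

Put $q=(p+\alpha)/2$ and define $q'>0$ by $(1-q)(1-q')=1-p$. Using auxiliary randomness, we can write $\Omega=\Omega_1\cup\Omega_2$, where $\Omega_1$ and $\Omega_2$ are independent Bernoulli samples with parameters $q$ and $q'$. Suppose that $s_r(M_0)\ge a_0\sqrt m$, and put $\delta=\kappa/20$ and $\omega=\delta a_0\sqrt m$.

\medskip\noindent\hrulefill

Algorithm 2

\noindent\hrulefill
\begin{itemize}
\item[1.] Run Algorithm 1 on $\Omega_1$. Truncate the entries of its output to $[-a\mu,a\mu]$ and call the result $\bar M$.
\item[2.] Put $\tilde M=\bar M+(Y-\bar M)_{\Omega_2}/q'$. Write matrices in $2\times2$ block form in the singular bases of $\tilde M$, with upper left block of size $r\times r$. Define
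\begin{gather*}
\tilde\cT=\{H:H_{22}=0\},\qquad\Psi(H)=\begin{pmatrix}0&0\\0&H_{21}H_{11}^{-1}H_{12}\end{pmatrix},\\
\mathcal C=\{H\in\tilde\cT:\ \|H_{11}-\tilde M_{11}\|\vee\|H_{12}\|\vee\|H_{21}\|\le\omega\}.
\end{gather*}
\item[3.] Start from $H^0=\diag(\tilde M_{11},0)$. Given $H^j$, minimize $\|(Y-\Psi(H^j)-H)_\Omega\|_2$ over $H\in\tilde\cT$, and let $H^{j+1}$ be the Euclidean projection of the minimizer on $\mathcal C$.
\item[4.] Output $M^j=H^j+\Psi(H^j)$.
\end{itemize}
\noindent\hrulefill\medskip

Each iteration of step 3 is a linear least squares problem, followed by a truncation of the singular values of three blocks.

\begin{Theorem}\label{thm_exact}
Let Assumption \ref{regime} hold with $p>\alpha$, let $\sigma=0$ and $0<a_0\le a$. There are $k$ and $T$, not depending on $m$, with the following property. Uniformly over $M_0\in\cB(r,a)$ with $s_r(M_0)\ge a_0\sqrt m$, with probability tending to one, the iterates of Algorithm 2 satisfy
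$$|M^j-M_0|\le a\,2^{-j}\qquad\text{for all }j\ge0.$$
\end{Theorem}

\begin{remark}
The ratio $\rho$ can be arbitrarily small, but it is fixed: we do not treat $r=o(m)$. The degree $k_0$ comes from a compactness argument and is not explicit. If the entries are sampled with known unequal probabilities $\pi_{ij}\ge p$, both theorems apply after keeping each observation with probability $p/\pi_{ij}$.
\end{remark}

\section{Minimax Lower bounds}\label{lower}
For Gaussian noise, define
$$R_m(a)=\inf_{\hat M}\sup_{M_0\in\cB(r,a)}\bE\,\frac{\|\hat M-M_0\|_2^2}{m_1m_2},$$
where the infimum is over all estimators. This quantity is non-decreasing in $a$.

\begin{Theorem}\label{thm_lower}
Let Assumption \ref{regime} hold and let the $\xi_{ij}$ be i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Then $\lim_{a\to\infty}\liminf_{m\to\infty}R_m(a)$ is infinite if $p\le\alpha$, and is at least $\sigma^2\alpha(1-\alpha)/(p-\alpha)$ if $p>\alpha$.
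\end{Theorem}

Together with Theorem \ref{thm_risk}, this determines the minimax risk for strong signals.

\begin{Corollary}
Under the assumptions of Theorem \ref{thm_lower}, if $p>\alpha$, then
$$\lim_{a\to\infty}\liminf_{m\to\infty}R_m(a)=\lim_{a\to\infty}\limsup_{m\to\infty}R_m(a)=\sigma^2\,\frac{\alpha(1-\alpha)}{p-\alpha}.$$
\end{Corollary}

\appendix
\section{Proof of Theorem \ref{thm_risk}}
1. Let $\epsilon'\in(0,1)$ and $\bar\tau^2=a^2/p+(\sigma^2+1)(1-\alpha)/(p-\alpha)$. Consider the pairs $(\nu_0,\tau)$ where $0\le\tau\le\bar\tau$ and $\nu_0$ is a symmetric probability measure on $[-a,a]$ with $\nu_0(\{0\})\ge1-\rho$. They form a compact set. By Lemma \ref{shrink}, for each pair some odd polynomial $g$ satisfies
$$D_{\nu_\tau}(g)>\tfrac12,\qquad\nu_\tau(g^2)/D_{\nu_\tau}(g)^2<\tau^2/(1-\alpha)+\epsilon'.$$
These conditions are open in $(\nu_0,\tau)$, so finitely many polynomials serve all pairs. After normalizing them, we find $k_0$ such that for each pair there is $g^*\in\cG_{k_0-1}$ with
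\begin{equation}\label{gstar}
D_{\nu_\tau}(g^*)=1,\qquad\nu_\tau(g^{*2})\le\tau^2/(1-\alpha)+\epsilon'.
\end{equation}

2. Fix $k\ge k_0$ and $T$. It is enough to prove the bounds along any sequence $M_0\in\cB(r,a)$ for which $\nu[M_0]$ has a limit $\nu_0$. This limit satisfies $\nu_0(\{0\})\ge1-\rho$. By Proposition \ref{se}(a) there are events, of probability tending to one, on which all statistics are within $o(1)$ of their limits, uniformly in $\bg$. Take any sequence of outcomes in these events. Pass to a subsequence along which the polynomials selected by the algorithm converge to some $\bg$. The statistics of the actual run then converge to the limits associated with $\bg$.

We show by induction on $t$ that $D_{\nu_{\tau_s}}(g_s)=1$ for $s<t$ and that
\begin{equation}\label{tau_bound}
\tau_t^2\le\theta^t\,\frac{a^2}p+(\sigma^2+\epsilon')\frac{1-\alpha}{p-\alpha}.
\end{equation}
Note that $(1-\alpha)/(p-\alpha)=1/(p(1-\theta))\ge1/p$, so the case $t=0$ follows from $e_0\le a^2$. Assume the claim for $t$. By Proposition \ref{se}(c), the moments of $\nu[X^t]$ converge to those of $\nu_{\tau_t}$. Passing to the limit in the constraint of step (ii) gives $D_{\nu_{\tau_t}}(g_t)=1$. Let $g^*$ satisfy \eqref{gstar} for $\tau=\tau_t\le\bar\tau$. For large $m$ the polynomial $g^*/D_{\nu[X^t]}(g^*)$ is feasible in step (ii). Hence $\nu_{\tau_t}(g_t^2)\le\nu_{\tau_t}(g^{*2})$, and
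\begin{equation}\label{e_bound}
e_{t+1}\le\frac\alpha{1-\alpha}\tau_t^2+\epsilon',\qquad\tau_{t+1}^2\le\theta\tau_t^2+\frac{\sigma^2+\epsilon'}p.
\end{equation}
This gives \eqref{tau_bound} for $t+1$.

3. By Proposition \ref{se}(c), \eqref{tau_bound} and \eqref{e_bound},
\begin{align*}
\lim|\hat M-M_0|^2&=\alpha^2\tau_T^2+(1-\alpha)^2e_{T+1}\le\alpha\tau_T^2+\epsilon'\\
&\le a^2\theta^T+(\sigma^2+\epsilon')\frac{\alpha(1-\alpha)}{p-\alpha}+\epsilon'.
\end{align*}
For $\epsilon'$ small enough this proves the bound in probability. By Proposition \ref{se}(a), the variable $|\hat M-M_0|^2$ is bounded in $L^2$, so the bound in expectation follows. \qed

\section{Proof of Theorem \ref{thm_exact}}
1. Write $M_0=\sum_l(s_l-s_{l+1})U_lV_l^T$. Then \eqref{incoherence} gives $\|M_0\|_\infty\le a\mu$. So the truncation in step 1 does not increase the error in any entry, and $\|\bar M-M_0\|_\infty\le2a\mu$. Let $\epsilon>0$. By Theorem \ref{thm_risk} with $q$ in place of $p$, and by Proposition \ref{se}(b), we can choose $k$ and $T$ so that, with probability tending to one, all rows and columns of $\bar M-M_0$ have norm at most $\epsilon\sqrt m$.

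2. We use the following bound of Bandeira and van Handel \cite{BvH}, in the form quoted in \cite{Klopp}. If $B$ has independent centered entries bounded by $b$, whose variances sum to at most $v^2$ in each row and column, then
$$\bP(\|B\|\ge5v+u)\le m\exp(-cu^2/b^2)\qquad\text{for all }u\ge0.$$
Conditionally on $\Omega_1$, this applies to $\tilde M-M_0$ with $v=\epsilon\sqrt{m/q'}$ and $b=2a\mu/q'$. Take $u=b\log m=o(\sqrt m)$ and $\epsilon$ small. Then $\|\tilde M-M_0\|\le\omega$ with probability tending to one. From now on we assume this inequality and the conclusion of Lemma \ref{inj}.

3. Let $\tilde U_\perp$ hold the last $m_1-r$ left singular vectors of $\tilde M$. Then $\|\tilde U_\perp^TM_0\|\le s_{r+1}(\tilde M)+\omega\le2\omega$, so $\|\tilde U_\perp^TU_r\|\le2\delta$. The same holds on the right. Therefore the orthogonal projectors on $\cT$ and $\tilde\cT$ differ by at most $4\delta$ in operator norm. For $H\in\tilde\cT$ we get
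$$\|H_\Omega\|_2\ge\big(\kappa(1-4\delta)-4\delta\big)\|H\|_2\ge\frac\kappa2\|H\|_2.$$
So the least squares solution in step 3 is a linear function of the data, of norm at most $2/\kappa$.

4. For $H\in\mathcal C$, the smallest singular value of $H_{11}$ is at least $a_0\sqrt m-2\omega\ge a_0\sqrt m/2$. Changing the three factors of $\Psi$ one at a time, we obtain for $H,H'\in\mathcal C$
$$\|\Psi(H)-\Psi(H')\|_2\le(4\delta+4\delta^2)\|H-H'\|_2\le5\delta\|H-H'\|_2.$$
Since $\mathcal C$ is convex, the map $H^j\mapsto H^{j+1}$ is a contraction with factor $10\delta/\kappa=1/2$.

Let $H^*$ be the projection of $M_0$ on $\tilde\cT$. It belongs to $\mathcal C$. Since $M_0$ has rank $r$ and $H^*_{11}$ is invertible, $M_0=H^*+\Psi(H^*)$. Hence $H^*$ is the fixed point. Finally $\|H^0-H^*\|_2^2\le3r\omega^2$, so
$$|M^j-M_0|\le(1+5\delta)\,2^{-j}\sqrt3\,\delta a_0\le a\,2^{-j}.$$
This completes the proof. \qed

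\section{Proof of Theorem \ref{thm_lower}}
1. Let $a$ be large, $s=a\sqrt m/2$ and $\gamma^2=\sqrt a$. Choose independent uniformly distributed orthonormal bases of $\mathbb R^{m_1}$ and $\mathbb R^{m_2}$, and reveal them to the estimator. Write matrices in block form in these bases, with upper left block of size $r\times r$. Let $H$ have independent $\mathcal N(0,\gamma^2)$ coordinates in the space $\cT_*=\{H:H_{22}=0\}$, and put
$$M_0=\begin{pmatrix}I\\H_{21}/s\end{pmatrix}\begin{pmatrix}sI+H_{11}&H_{12}\end{pmatrix}=\diag(sI,0)+H+N(H).$$
The remainder $N$ is quadratic, with non-zero blocks $H_{21}H_{11}/s$ and $H_{21}H_{12}/s$. Its differential $N'(H)$ has mean zero and, for fixed $K\in\cT_*$,
$$\bE|N(H)|^2\le4\gamma^4/a^2=4/a,\qquad\bE\|N'(H)K\|_2^2\le4\gamma^2a^{-2}\|K\|_2^2.$$

The matrix $M_0$ has rank at most $r$ and uniformly distributed singular vectors. With probability tending to one, $\|M_0\|\le(1+C\gamma/a)(s+C\gamma\sqrt m)\le a\sqrt m$, and so $M_0\in\cB(r,a)$. We may assume that $|\hat M|\le a$. Since $\bE|M_0|^4$ is bounded, the risk of $\hat M$ under this prior exceeds its maximal risk over $\cB(r,a)$ by at most $o(1)$.

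2. Let $\hat H$ be the projection of $\hat M-\diag(sI,0)$ on $\cT_*$. Then $|\hat H-H|\le|\hat M-M_0|+|N(H)|$. For each position $e=(i,j)$, let $z_e$ be the projection on $\cT_*$ of the corresponding matrix unit. Thus $\sum_ez_ez_e^T$ is the identity of $\cT_*$. Conditionally on $\Omega$ and on the bases, the expected Fisher information about $H$ is at most
$$\sigma^{-2}\Big(\sum_e\eta_ez_ez_e^T+4\gamma^2a^{-2}I\Big).$$
The van Trees inequality \cite{GL} bounds $\bE(\hat H-H)(\hat H-H)^T$ from below by the inverse of the sum of this information and the prior information $\gamma^{-2}I$. Put
$$\lambda=\frac{\sigma^2}{\gamma^2}+\frac{4\gamma^2}{a^2},\qquad\Gamma=\Big(\sum_e\eta_ez_ez_e^T+\lambda I\Big)^{-1},\qquad w=\frac{\bE\,\tr\,\Gamma}{m_1m_2}.$$
We obtain $\bE|\hat H-H|^2\ge\sigma^2w$, and therefore
\begin{equation}\label{vt}
R_m(a)^{1/2}\ge\sigma\sqrt w-2/\sqrt a-o(1).
\end{equation}

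3. We bound $w$ by a leverage argument, as in \cite{Mourtada}. Let $x_e$ be the value of $z_e^T\Gamma z_e$ when $\eta_e$ is set to zero. It is independent of $\eta_e$, and $z_e^T\Gamma z_e=x_e/(1+x_e)$ when $\eta_e=1$. Let $\bar x$ be the average over $e$ of $\bE x_e$, and let $\alpha'$ be the average of $\bE\,\eta_ez_e^T\Gamma z_e$. Then
$$\alpha'=\frac{\dim\cT_*}{m_1m_2}-\lambda w,\qquad w=\alpha'+(1-p)\bar x,\qquad\alpha'\le\frac{p\bar x}{1+\bar x},$$
the last by Jensen's inequality. It follows that $\alpha'<p$ and $\bar x\ge\alpha'/(p-\alpha')$, so
$$w\ge\frac{\alpha'(1-\alpha')}{p-\alpha'}.$$
Let $m\to\infty$ and then $a\to\infty$, so that $\lambda\to0$. Along any sequence on which $w$ stays bounded we have $\alpha'\to\alpha$. This is possible only if $p>\alpha$, and then $\liminf w\ge\alpha(1-\alpha)/(p-\alpha)$. Now \eqref{vt} gives both statements. \qed

\section{Proof of Proposition \ref{se}}\label{proof_se}
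We first show that the limits depend on $M_0$ only through its spectrum. We then compute them when $M_0$ is a polynomial in a Gaussian matrix.

\medskip
1. \emph{Diagrams.} Index the rows and the columns by disjoint sets, whose elements are called indices of type 1 and of type 2. For an $m_1\times m_2$ matrix $B$, the bold letter denotes its dilation
$$\mathbf B=\frac1{\sqrt m}\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$
The dilation of $g[B]$ is $g(\mathbf B)$. For indices $x,y$ of different types we put $\eta_{yx}=\eta_{xy}$.

A \emph{diagram} of length $\ell\ge0$ consists of a type, a word $\mathbf B_1,\dots,\mathbf B_\ell$ in the letters $\bM_0$ and $\mathbf E$, and a real function $f$. None of these depends on $m$. We identify the diagram with the matrix
$$Q_{xy}=\sum_{x=x_0,x_1,\dots,x_\ell=y}f\cdot\prod_{i=1}^\ell(\mathbf B_i)_{x_{i-1}x_i}.$$
The sum is over sequences of indices of alternating types which start with the given type. The arguments of $f$ are the pattern of equalities among $x_0,\dots,x_\ell$ and the variables $\eta_{x_ix_j}$ with $j-i$ odd.

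Let $\mathcal Q$ be the linear span of the diagrams. It is closed under products, transposition, taking the diagonal part, and entrywise multiplication of the off-diagonal blocks by a function of $\eta$. So the dilations of all iterates are combinations of finitely many fixed diagrams, with coefficients that are polynomials in the coefficients of $\bg$.

\begin{lemma}\label{universal}
For $Q\in\mathcal Q$ and $i\in\{1,2\}$ there is a polynomial $\varphi_i(Q)$ in $\beta$, $\sigma^2$ and finitely many moments of $\nu_0$ such that
$$\bE\,Q_{xx}=\varphi_i(Q)+O(m^{-1/2+o(1)})$$
when the polynomial is evaluated at $m_2/m$, $\sigma^2$ and $\nu[M_0]$. The error is uniform over indices $x$ of type $i$ and over $M_0\in\cB(m_2,a)$.
\end{lemma}

\begin{proof}
Group the closed sequences by their pattern of equalities. For a given pattern, $\bE f$ is a constant. A noise entry which is used $j$ times contributes $m^{-j/2}\bE\xi_{yz}^j$. This is zero for $j=1$, equals $\sigma^2/m$ for $j=2$, and is $O(m^{-j/2})$ in general.

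Remove the constraints that indices be distinct by inclusion--exclusion. Then $\bE Q_{xx}$ becomes a fixed linear combination of sums over connected multigraphs, in which the root has label $x$ and each other vertex ranges freely over the indices of its type. The graphs have solid edges, which carry entries of positive powers of $\bM_0$, and dashed edges, which carry the noise moments with $j\ge2$. We count a dashed edge $j$ times in the degrees. Then all degrees are even.

By \eqref{incoherence} and summation by parts, $\bM_0^j=B_j^\circ+\diag(b_{j,1}I,b_{j,2}I)$ with $\|B_j^\circ\|_\infty\le a^j\mu/\sqrt m$. Here $b_{j,2}=\nu[M_0](x^j)$ and $b_{j,1}=(m_2/m)b_{j,2}$. Both vanish for odd $j$.

We prove the claim for all such graphs, by induction on the number of edges. The graph without edges has value one. Suppose that a non-root vertex has degree two. If it lies on two solid edges, summing over it merges them into one. Otherwise it is the end of a dashed edge with $j=2$, and summing over it gives the factor $\sigma^2$ or $\sigma^2m_2/m$. In both cases the induction hypothesis applies.

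Suppose now that each of the $v\ge0$ non-root vertices has degree at least four. Replace each $\bM_0^j$ by $B_j^\circ$. This changes the sum by a combination of graphs in which some solid edges are contracted, or deleted if they are loops. The coefficients are products of the $b_{j,i}$. These graphs are connected, have even degrees and have fewer edges. In the remaining sum, each unit of degree contributes a factor $m^{-1/4+o(1)}$, and the total degree is at least $4v+2$. So that sum is $O(m^v\,m^{-v-1/2+o(1)})$.
\end{proof}

2. \emph{The Gaussian model.} Let $M_0=\phi[G_1]$, where $\phi$ is an odd polynomial, and let $E=\sigma G_2$. For some $a$, we have $M_0\in\cB(m_2,a)$ outside an event of probability smaller than any power of $1/m$. So Lemma \ref{universal} applies conditionally on $G_1$, and $\bE Q_{xx}\to\varphi_i(Q)$. Here $\nu_0$ is the image under $\phi$ of the limit of $\nu[G_1]$.

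The limit of $\nu[G_1]$ has no atoms. Hence every compactly supported symmetric law is its image under a bounded odd function, and this function can be approximated in every $L^q$ by odd polynomials. Consequently,
\begin{equation}\label{dense}
\text{every $\nu_0$ is a limit, in all moments, of laws arising in the Gaussian model.}
\end{equation}

In the Gaussian model we use diagrams in the letters $\bG_1,\bG_2$. The count in the proof of Wigner's theorem gives their limits. A closed sequence contributes only if every Gaussian entry is used an even number of times. Its contribution survives in the limit only if it walks around a tree rooted at $x$, crossing each edge exactly twice, both times with the same letter. Thus
\begin{equation}\label{tree}
\varphi_i(Q)=\sum_{\text{tree walks}}\beta^{\#\{\text{non-root vertices of type }2\}}\ \bE f,
\end{equation}
where the variables $\eta$ attached to distinct pairs of vertices of the tree are independent.

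\medskip
3. \emph{Proof of (a) and (b).} A tree walk which contributes to $\diag(Q)^2$ consists of two tree walks sharing only the root. They involve disjoint sets of variables $\eta$. So $\varphi_i(\diag(Q)^2)=\varphi_i(Q)^2$ in the Gaussian model. By \eqref{dense}, this identity holds for all $\nu_0$ and $\beta$. Lemma \ref{universal} then gives, for any $M_0\in\cB(r,a)$,
$$\mathrm{Var}(Q_{xx})\le m^{-1/2+o(1)}.$$
Each statistic is the average of $Q_{xx}$ over the indices of type 2, where $Q$ is a combination of finitely many fixed diagrams with coefficients continuous in $\bg$. This proves (a).

If $\sigma=0$, then $Q_{xx}$ is a polynomial of bounded degree in the $\eta_{ij}$. We use hypercontractivity: a polynomial $F$ of degree $j$ in independent Bernoulli variables with a fixed parameter satisfies
\begin{equation}\label{hyper}
\|F\|_{L^u}\le(Cu)^{j/2}\|F\|_{L^2},\qquad u\ge2.
\end{equation}
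With $u=8$ and a union bound, $\max_x|Q_{xx}-\bE Q_{xx}|\to0$ in probability. So the diagonal entries of the squared dilation of $\hat M-M_0$ are all within $o(1)$ of their average over the corresponding type. Both averages are at most $|\hat M-M_0|^2$. This proves (b).

\medskip
4. \emph{A product rule.} In this step and the next we work in the Gaussian model. Write $Q\approx0$ if $\varphi_i(QR)=0$ for all $R\in\mathcal Q$ and both $i$. By the Cauchy--Schwarz inequality, this is equivalent to $\bE\|Q\|_2^2=o(m)$. So the relation $\approx$ is preserved by products, by transposition and by entrywise multiplication by functions of $\eta$.

Call a diagram \emph{simple} if $f$ vanishes unless $x_0,\dots,x_\ell$ are distinct. Call it \emph{spanning} if it is simple, has odd length, and $f=(\eta_{x_0x_\ell}-p)f'$, where $f'$ does not involve $\eta_{x_0x_\ell}$. An \emph{atom} is either a spanning diagram or a single letter with $f=1$. For atoms $S_1,\dots,S_j$, let $S_1\odot\dots\odot S_j$ be their product, restricted to sequences of distinct indices. The empty product is the identity. We claim that, for atoms of alternating types with $S_0$ of type $i$,
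\begin{equation}\label{wick}
S_0\,(S_1\odot\dots\odot S_j)\approx S_0\odot S_1\odot\dots\odot S_j+\varphi_i(S_0S_1)\,S_2\odot\dots\odot S_j.
\end{equation}

To prove this, multiply the left side by a diagram $R$ and apply \eqref{tree}. Let $\ell_0,\ell_1$ be the lengths of $S_0,S_1$. The part of the walk belonging to $S_0$ descends from the root $x$ to a vertex $z$. The part belonging to $S_1\odot\dots\odot S_j$ is self-avoiding. So it climbs back some number $h\le\ell_0$ of edges and then descends through new vertices. The walks with $h=0$ give the first term of \eqref{wick}.

If $h\ge1$, the edge above $z$ has been crossed twice and $z$ is never visited again. So only the functions $f$ of $S_0$ and $S_1$ involve variables $\eta_{zy}$. If $S_0$ is spanning, its centered factor $\eta_{xz}-p$ makes the expectation vanish unless the path of $S_1$ contains $x$. This means that $h=\ell_0\le\ell_1$, which is automatic if $S_0$ is a letter. In the same way, the last vertex of $S_1$ must lie on the path of $S_0$, that is, $\ell_1\le h$. Hence $h=\ell_0=\ell_1$, and $S_1$ retraces $S_0$. The non-root vertices of this path are not visited again, so the expectation factorizes. The retracing walk is also the only one that contributes to $\varphi_i(S_0S_1)$. We obtain the second term, and \eqref{wick} is proved.

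By \eqref{wick}, any product of $j$ atoms is equivalent to a combination of $\odot$-products of $j,j-2,\dots$ of them. The coefficients depend only on the values of $\varphi_i$ on products of two atoms. Moreover, $\varphi_i$ vanishes on non-empty $\odot$-products. By multilinearity, the same is true for linear combinations of atoms.

\medskip
5. \emph{Proof of (c) in the Gaussian model.} For dilations, $\varphi_2(\mathbf B\mathbf B')=\lim\bE(B,B')$ and $\varphi_1(\mathbf B\mathbf B')=\beta\varphi_2(\mathbf B\mathbf B')$. Let $\mathcal F$ be the space of dilations spanned by $\bG_1$ and by the simple diagrams of odd length at least three whose function $f$ does not involve $\eta_{x_0x_\ell}$. We show by induction that
\begin{equation}\label{induction}
\mathbf A^t-\bM_0\approx F\quad\text{for some }F\in\mathcal F\text{ with }\varphi_2(F^2)=e_t.
\end{equation}
For $t=0$, this follows by expanding $-\phi(\bG_1)$ with \eqref{wick}.

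Assume \eqref{induction}, and let $W_{xy}=1-\eta_{xy}/p$. Step (i) of the algorithm gives
$$\mathbf X^t-\bM_0\approx Z:=W\circ(F-\sigma\bG_2)+\sigma\bG_2.$$
The first term is a combination of spanning diagrams, so $Z$ is a combination of atoms. In \eqref{tree}, two simple diagrams contribute only when one retraces the other with the same letters. Since $W_{xy}$ is centered with variance $(1-p)/p$, we get
\begin{equation}\label{orth}
\varphi_2(Z^2)=\frac{1-p}p(e_t+\sigma^2)+\sigma^2=\tau_t^2,\qquad\varphi_2(ZF')=0\quad\text{for all }F'\in\mathcal F.
\end{equation}
So the pairs $(\bG_1,Z)$ and $(\bG_1,\tau_t\bG_2)$ have the same second moments. By step 4, they have the same joint moments of every order. In particular, the moments of $\nu[X^t]$ converge to those of $\nu_{\tau_t}$.

Write $\nu=\nu_{\tau_t}$ and $X=M_0+\tau_tG_2$. For $g(x)=x^{2j+1}$ we have $g[X]=m^{-j}X(X^TX)^j$. Integrate by parts in $\bE(\tau_tG_2,g[X])$. The transposed factors contribute $O(1/m)$, and the $j+1$ other factors give the limit
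$$\tau_t^2\Big(\nu(x^{2j})+\beta\sum_{i=1}^j\nu(x^{2i})\,\nu(x^{2j-2i})\Big)=\tau_t^2D_\nu(g).$$
Therefore, if $D_\nu(g_t)=1$,
\begin{equation}\label{stein}
\varphi_2\big(Z\,g_t(\bM_0+Z)\big)=\tau_t^2.
\end{equation}

Now $g_t(\bM_0+Z)$ is a combination of products of an odd number of factors $\bG_1$ and $Z$. A $\odot$-product of three or more atoms does not involve the variable $\eta$ of its two endpoints. So step 4 gives $g_t(\bM_0+Z)\approx\chi Z-F'$ with $\chi\in\mathbb R$ and $F'\in\mathcal F$. By \eqref{orth} and \eqref{stein}, $\chi\tau_t^2=\tau_t^2$. Thus either $\chi=1$ or $Z\approx0$. In both cases
$$\mathbf A^{t+1}-\bM_0\approx Z-g_t(\bM_0+Z)\approx F'.$$
We have $\varphi_2(ZF')=0$ by \eqref{orth}, and $\varphi_2(F'^2)=\tau_t^2-2\tau_t^2+\nu(g_t^2)=e_{t+1}$ by \eqref{stein}. This completes the induction and proves (c) in the Gaussian model, for arbitrary odd polynomials $g_s$.

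\medskip
6. \emph{The general case.} By \eqref{dense}, choose laws $\nu_0^{(n)}$ from the Gaussian model which converge to $\nu_0$ in moments. For $s=0,1,\dots$ in turn, replace $g_s(x)$ by $g_s(x)+c_{s,n}x$, with $c_{s,n}$ chosen so that the constraint $D=1$ holds for $\nu_0^{(n)}$. This is possible because $D_\nu(x)=1$ for every probability measure $\nu$. By induction on $s$, $c_{s,n}\to0$. By Lemma \ref{universal}, the limits of the statistics are polynomials in the moments of $\nu_0$ and the coefficients of $\bg$. So are $e_t$, $\tau_t^2$ and the moments of $\nu_{\tau_t}$. Letting $n\to\infty$ proves (c). \qed

\section{Proof of Lemma \ref{shrink}}\label{proof_shrink}
We will use the identity $(1-\beta)(1-\rho)+\beta(1-\rho)^2=1-\alpha$.

If $\tau=0$, take $g(x)=\epsilon\tanh(x/\epsilon)$. It is increasing and $g'(0)=1$, so the atom at zero gives $D_{\nu_0}(g)\ge1-\alpha$. Also $\nu_0(g^2)\le\epsilon^2$. Approximating $g$ in $C^1$ by odd polynomials and letting $\epsilon\to0$ shows that the infimum is zero. From now on $\tau>0$. Let $X=M+\tau G$, where $M$ has rank at most $r$, $\|M\|=O(\sqrt m)$ and $\nu[M]\to\nu_0$.

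\medskip
1. The measure $\nu_\tau$ has a bounded density $f$ with compact support, and $f$ vanishes near zero if $\beta<1$. Indeed, if $\beta=1$, then $\nu_\tau$ is the free convolution of $\nu_0$ with a semicircle law, and $f\le1/(\pi\tau)$ by \cite{Biane}. If $\beta<1$, then $\nu_\tau$ has a continuous density away from zero by \cite{DS}. Moreover, $\bP(\|Xv\|_2\le2\epsilon\sqrt m)\le(C\epsilon)^{m_1}$ for each unit vector $v$, and $\|X\|\le C\sqrt m$ with probability tending to one. A union bound over a net of $(C/\epsilon)^{m_2}$ points shows that, for small $\epsilon$, $s_{m_2}(X)\ge\epsilon\sqrt m$ with probability tending to one.

\medskip
2. Let $h$ be an even function with $0\le h\le f$, viewed also as a measure. Put
$$\mathcal Hh(x)=\mathrm{p.v.}\int\frac{h(y)}{x-y}\,dy,\qquad\psi_h(x)=\frac{1-\beta}x+2\beta\,\mathcal Hh(x).$$
Then $D_h(g)=\int g\,\psi_h\,h$. Since the cube of the Cauchy transform of $h$ has integral zero along the real line, $\int h\,(\mathcal Hh)^2=\frac{\pi^2}3\int h^3$. If $\beta<1$, symmetrizing the double integral gives $\int x^{-1}h\,\mathcal Hh=-\frac12(\int x^{-1}h)^2=0$. Therefore
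$$J(h):=\int\psi_h^2\,h=(1-\beta)^2\int\frac h{x^2}+\frac{4\pi^2\beta^2}3\int h^3,$$
where the first term is absent if $\beta=1$. In particular $J(h)\le J(f)$.

\medskip
3. Let $(V,V_\perp)$ be an orthogonal matrix whose first $r$ columns span a space containing the rows of $M$. Let $P$ be the projector on the column space of $XV$. Then $(I-P)X=\tau(I-P)GV_\perp V_\perp^T$, and $GV_\perp$ is independent of $P$. Since $PX$ has rank $r$,
$$\bE\sum_{l>r}s_l(X)^2\le\bE\|(I-P)X\|_2^2=\tau^2(m_1-r)(m_2-r).$$
Let $h$ be the restriction of $f$ to a symmetric interval of mass $1-\rho$. Dividing by $m_1m_2$ and passing to the limit, we get $\int x^2h\le\tau^2(1-\alpha)$. On the other hand, $\int x\,\psi_h\,h=D_h(x)=1-\alpha$. By the Cauchy--Schwarz inequality,
$$J(f)\ge J(h)\ge\frac{(1-\alpha)^2}{\int x^2h}\ge\frac{1-\alpha}{\tau^2}.$$

\medskip
4. The odd function $g=\psi_f/J(f)$ satisfies $\int g\,\psi_f\,f=1$ and $\nu_\tau(g^2)=1/J(f)$. Approximate it in $L^2(\nu_\tau)$ by odd polynomials, and normalize them. \qed

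\section{Proof of Lemma \ref{inj}}\label{proof_inj}
We view matrices as vectors whose coordinates are the positions $e=(i,j)$. Let $P$ be the projector on $\cT$, let $\alpha_m=r(m_1+m_2-r)/(m_1m_2)$ and $P^\circ=P-\alpha_mI$. Since $I-P=(I-U_rU_r^T)\otimes(I-V_rV_r^T)$, condition \eqref{incoherence} gives $\|P^\circ\|_\infty\le3\mu/\sqrt m$.

Split $\Omega=\Omega_1\cup\Omega_2$ as in Section \ref{exact}. Let $\Pi$ be the coordinate projector on $\Omega_1$ and $\Pi^\circ=\Pi-qI$. We show that the directions of $\cT$ on which $\Pi$ is small are spread over many coordinates. They are then detected by $\Omega_2$.

\medskip
1. Put $K_j=P^\circ(\Pi^\circ P^\circ)^j$, so that $\|K_j\|\le1$. Let $L_j=\max_{i\le j}\|K_i\|_\infty$. We claim that, for $1\le j\le\log m$,
\begin{equation}\label{Lj}
\|L_j\|_{L^2}\le(C\log m)^j\,\|L_{j-1}\|_{L^2}.
\end{equation}
Let $K_j^{(u)}$ be obtained from $K_j$ by resampling the diagonal entry $\Pi_{uu}$. Telescoping gives
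\begin{equation}\label{telescope}
\big|(K_j-K_j^{(u)})_{ee'}\big|\le\sum_{i<j}\big|(K_i^{(u)})_{eu}\big|\,\big|(K_{j-1-i})_{ue'}\big|.
\end{equation}
Apply this first with $i<j$ in place of $j$, bounding the first factors by one. It shows that $\|K_i^{(u)}\|_\infty\le jL_{j-1}$. Inserting this in \eqref{telescope}, we get for all $l\le j$
$$\big|(K_l-K_l^{(u)})_{ee'}\big|\le jL_{j-1}\sum_{i<j}\big|(K_i)_{ue'}\big|.$$
As a vector indexed by $u$, the right side has Euclidean norm at most $j^2L_{j-1}$. By the Efron--Stein inequality, $(K_j)_{ee'}$ has variance at most $j^4\,\bE L_{j-1}^2$. Since $K_{j-1}^{(u)}$ is independent of the centered variable $\Pi^\circ_{uu}$, the Cauchy--Schwarz inequality also gives
$$\big|\bE(K_j)_{ee'}\big|=\Big|\bE\sum_uP^\circ_{eu}\,\Pi^\circ_{uu}\,(K_{j-1}-K_{j-1}^{(u)})_{ue'}\Big|\le j^2\,\bE L_{j-1}.$$
Each of the at most $m^4$ entries of $K_j$ is a polynomial of degree at most $j$. So \eqref{hyper} with exponent $\log m$ proves \eqref{Lj}.

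From now on $j=\lceil(\log\log m)^2\rceil$. By \eqref{Lj},
$$\|L_j\|_{L^2}\le(C\log m)^{j^2}\,3\mu/\sqrt m=m^{-1/2+o(1)}.$$

\medskip
2. Let $B=(P(I-\Pi)P)^j$. Use the relations
$$(P^\circ)^2=\alpha_m(1-\alpha_m)I+(1-2\alpha_m)P^\circ,\qquad(\Pi^\circ)^2=q(1-q)I+(1-2q)\Pi^\circ$$
to write $B=b_0I+b_1\Pi^\circ+B'$. Here $B'$ is a combination of the matrices $K_i$ with $i\le j$, possibly multiplied by $\Pi^\circ$ on either side. The absolute values of its coefficients sum to at most $C^j$. By step 1, $\|B'\|_\infty\le m^{-1/3}$ with probability tending to one.

To bound $b_0$ and $b_1$, perform the same expansion for two free projections of traces $\alpha_m$ and $q$. Alternating products of centered free elements have trace zero. So, in the free model, $b_0$ is the trace of $B$ and $q(1-q)b_1$ is the trace of $\Pi^\circ B$. For free projections with $q>\alpha_m$, the spectrum of $P\Pi P$ on the range of $P$ is bounded below by
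$$\Big(\sqrt{q(1-\alpha_m)}-\sqrt{\alpha_m(1-q)}\Big)^2,$$
see \cite{VDN}. For large $m$ this exceeds $2c_0$, for some $c_0=c_0(p,\alpha)\in(0,1/2)$. Since $B$ is positive semi-definite, $q(1-q)|b_1|\le b_0\le(1-2c_0)^j$. As $(1-2c_0)^j=m^{-o(1)}$, we conclude that, with probability tending to one,
$$\max_eB_{ee}\le C(1-2c_0)^j.$$

\medskip
3. Let $\mathcal V\subset\cT$ be spanned by the eigenvectors of $P\Pi P$ in $\cT$ with eigenvalue at most $c_0$. Its projector satisfies $P_{\mathcal V}\preceq(1-c_0)^{-j}B$. So, for large $m$,
$$\max_e(P_{\mathcal V})_{ee}\le C\Big(\frac{1-2c_0}{1-c_0}\Big)^j\le\frac1{\log^2m}.$$
The space $\mathcal V$ is independent of $\Omega_2$. On $\mathcal V$, the quadratic form $\|H_{\Omega_2}\|_2^2$ is a sum of independent positive semi-definite forms of norm at most $1/\log^2m$, and its mean is $q'\|H\|_2^2$. By the matrix Chernoff inequality \cite{Tropp}, except with probability $m^2\exp(-q'\log^2m/8)$,
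$$\|H_{\Omega_2}\|_2^2\ge\frac{q'}2\|H\|_2^2\qquad\text{for all }H\in\mathcal V.$$

\medskip
4. Write $H\in\cT$ as $H'+H''$, with $H'\in\mathcal V$ and $H''\perp\mathcal V$. Since $\mathcal V$ is a spectral subspace of $P\Pi P$, we have $\|H_{\Omega_1}\|_2^2\ge c_0\|H''\|_2^2$. By step 3, $\|H_{\Omega_2}\|_2\ge\sqrt{q'/2}\,\|H'\|_2-\|H''\|_2$. Both $\|H_{\Omega_1}\|_2$ and $\|H_{\Omega_2}\|_2$ are at most $\|H_\Omega\|_2$. Hence
$$\|H\|_2\le\Big(c_0^{-1/2}+\sqrt{2/q'}\,\big(1+c_0^{-1/2}\big)\Big)\|H_\Omega\|_2,$$
which proves the lemma. \qed

\end{document}
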